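\documentclass[nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\def\cc{\mathbb{C}}
\def\ee{\mathbb{E}}
\def\fs{\mathfrak{s}}
\def\ft{\mathfrak{t}}
\def\fa{\mathfrak{a}}
\def\fl{\mathfrak{l}}
\def\comm{\mathcal{C}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Recognizing the Semisimple Part of a Compact Matrix Group\\ in Nearly Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give two randomized algorithms that identify, from numerical data, the semisimple part of the Lie algebra of a compact group of $n\times n$ unitaries.
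With probability at least $1-p$, they return the Cartan matrix and the highest weights exactly, and the root vectors and highest weight spaces to accuracy $\epsilon$.
The first needs only two independent Haar samples, each rounded to $O(\log(n/\epsilon p))$ bits.
It works for every compact group, connected or not, and takes time $\tilde O(n^\omega)$, where $n^\omega$ is the cost of matrix multiplication.
One sample does not suffice, and the center of the Lie algebra cannot be recovered from any number of rounded samples.
The second algorithm takes $k$ Hamiltonians that generate the Lie algebra, and a lower bound $\gamma$ on an associated spectral gap.
It uses polylogarithmic precision and takes time $\tilde O(kn^\omega)$, with polylogarithmic dependence on $1/\gamma$.
By comparison, the basis built by the usual closure algorithm can have about $n^4$ entries.
We also obtain a deterministic sufficient condition for two gates to be universal.
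This condition and the first algorithm rest on the classification of finite simple groups.
\end{abstract}

\maketitle

\section{Introduction}

Computations in quantum information often start from unitaries or Hamiltonians whose group is not known by name.
One then wants to know which Lie algebra is present, and how $\cc^n$ decomposes under it.
The first answer decides whether a system is controllable or a gate set is universal.
The second reduces invariant semi-definite programs to small blocks.
Methods for these tasks differ in four respects:
\begin{enumerate}
\item Do they start from random samples or from generators, and how many do they need?
\item What must be known about the group in advance?
\item How does the runtime grow with $n$?
\item Do they tolerate rounding errors?
\end{enumerate}

Our starting point is the work of Montealegre-Mora, Rosset, Bancal and Gross~\cite{source}.
From $O(\log n)$ rounded Haar samples, they certify that a subspace proposed by RepLAB~\cite{replab} is close to an irreducible one.
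Their certificate does not say which representation, of which group, the subspace carries.
Refs.~\cite{liepca,liedetect} do estimate Lie algebras from samples, but use enough of them to approximate tangent spaces.

Given Hamiltonians, the standard method takes commutators until the span stops growing~\cite{schirmer}, and then analyses the resulting basis~\cite{degraaf}.
This basis may consist of $n^2$ dense matrices.
Orthogonalizing it by Gram--Schmidt costs order $n^6$, and merely writing it down costs order $n^4$.
The symmetry criteria of Refs.~\cite{zimboras,smz} lead to linear systems in at least $n^4$ unknowns.
Faster methods exist for special inputs, such as Pauli strings~\cite{pauli} or a Hamiltonian with non-degenerate transition frequencies~\cite{altafini}.
For exact algebraic gates, the closure of the generated group is computable~\cite{djk}, but that algorithm comes without a polynomial time bound.

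We avoid dense bases by proceeding in three steps:
\begin{enumerate}
\item Produce two Hermitian matrices that, up to harmless commuting terms, lie in the complexified Lie algebra and are in general position there.
\item Diagonalize twice. All root vectors then appear as disjoint sets of entries of a single matrix.
\item Round the coroots to integers, which makes the remaining discrete data exact.
\end{enumerate}
The second step makes the argument of Kuranishi~\cite{kuranishi} on two-element generation into an algorithm (see also~\cite{altafini}).
Most of the work goes into the first.

Let $\fs$ denote the complexified semisimple part of the Lie algebra.
An \emph{$\epsilon$-description} of $\fs$ consists of its Cartan matrix and the highest weights of $\cc^n$ with their multiplicities, all exact, together with all root vectors and highest weight spaces to accuracy $\epsilon$.
It takes $O(n^2)$ numbers (Sec.~\ref{sec:setting}).
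Below, $\epsilon,p\in(0,1/2)$, and $\tilde O$ hides polylogarithmic factors in $n$, $1/\epsilon$, $1/p$ and, where present, $k$ and $1/\gamma$.

\begin{result}\label{res:samples}
There is an absolute constant $C$ and an algorithm with the following property.
Let $G\subset U(n)$ be any compact group, unknown to the algorithm. Assume that:
\begin{enumerate}
\item The matrices $\tilde g,\tilde g'$ are within $(\epsilon p/n)^C$ of Haar-random elements $g,g'\in G$.
\item The pairs $(g,\tilde g)$ and $(g',\tilde g')$ are independent.
\end{enumerate}
Then, on input $\tilde g,\tilde g',\epsilon,p$:
\begin{enumerate}
\item{}[Correctness] The output is an $\epsilon$-description of $\fs$ with probability at least $1-p$.
\item{}[Runtime] The algorithm uses $\tilde O(n^\omega)$ bit operations.
\end{enumerate}
\end{result}

\begin{result}\label{res:generators}
Let $A_1,\dots,A_k$ be Hermitian $n\times n$ matrices of spectral norm at most one, and let $\fs$ belong to the Lie algebra generated by the $iA_j$. Assume that:
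\begin{enumerate}
\item One knows a lower bound $\gamma\in(0,1]$ on the non-zero eigenvalues of $\sum_jD_j^2$. Here $D_j$ is the action of $\ad A_j$ on $\bigoplus_{t=1}^4\fs^{\otimes t}$ by the Leibniz rule.
\item The entries of the $A_j$ are available to $\log^C(nk/\gamma\epsilon p)$ bits, for a suitable absolute constant $C$.
\end{enumerate}
Then an $\epsilon$-description of $\fs$ can be computed with probability at least $1-p$ in $\tilde O(kn^\omega)$ bit operations.
\end{result}

In particular, Result~\ref{res:generators} decides controllability: $\fs=\mathfrak{sl}_n$ exactly when there are $n(n-1)$ roots.
Some conditioning parameter is unavoidable there, since arbitrarily small changes of the $A_j$ can change $\fs$.

The main obstacle to Result~\ref{res:samples} is that a sample need not lie near the identity, or even in the identity component.
We extract a Lie algebra element from it by a robust form of Gabber's torus trick~\cite[Thm.~1.0]{katz}.
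The trick assumes an irreducible Lie algebra.
To cover all compact groups, we show that eigenvalue ratios in finite primitive groups have polynomially bounded order.
This also yields a universality criterion (Cor.~\ref{cor:universal}).
We have not computed the absolute constants or implemented the algorithms.

Sec.~\ref{sec:setting} fixes the setting, and Sec.~\ref{sec:roots} treats steps 2 and 3.
Secs.~\ref{sec:samples} and~\ref{sec:generators} carry out step 1 for samples and for generators.
Sec.~\ref{sec:time} counts operations and completes the proofs of both results.

\section{Mathematical setting}\label{sec:setting}

We take $n\ge2$.
The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_\infty$.
The letters $C,c$ denote positive absolute constants that may change from line to line.

For compact $G\subset U(n)$ with identity component $G^0$, put $S=[G^0,G^0]$.
In Result~\ref{res:generators}, $G$ is the closed group generated by the $e^{itA_j}$.
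The group $S$ is compact, connected, semisimple and normal in $G$, and $\fs\subset\cc^{n\times n}$ is its complexified Lie algebra.
The commutant $\comm$ of $S$ is orthogonal to $\fs$.

A \emph{Cartan subspace} $\ft$ is a maximal commuting space of Hermitian matrices in $\fs$.
For a root $\alpha$, we normalize the root vector $e_\alpha$ so that $h_\alpha=[e_\alpha,e_\alpha^\dagger]$ satisfies $\alpha(h_\alpha)=2$.
This fixes $e_\alpha$ up to a phase.
Each $h_\alpha$, and also $R=\sum_{\alpha>0}h_\alpha$, belongs to an $\mathfrak{sl}_2$-triple.
Their eigenvalues are thus integers of modulus less than $n$.
Since $\alpha(R)$ is twice the height of $\alpha$, heights are less than $n$. Moreover,
\begin{equation}\label{eq:norms}
\sqrt2\le\sqrt2\,\|e_\alpha\|=\|h_\alpha\|\le n^{3/2}.
\end{equation}

We use two simple estimates repeatedly.
First, for an orthonormal basis $(E_a)$ of $\fs$,
\begin{equation}\label{eq:casimir}
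\sum_a\|[E_a,Z]\|^2\ge n^{-3}\|Z\|^2\qquad\text{for all }Z\perp\comm .
\end{equation}
Indeed, the left side is the quadratic form of the Casimir operator, which is scalar on each irreducible submodule.
A non-trivial submodule contains an eigenvector of some $\ad h_\alpha$ with non-zero integer eigenvalue.
Now choose a basis containing $h_\alpha/\|h_\alpha\|$.
Second, if $A$ is normal and $\Pi$ projects onto its eigenvalues at distance at least $r$ from $a$, then
\begin{equation}\label{eq:window}
\|\Pi v\|\le\|Av-av\|/r .
\end{equation}

An $\epsilon$-description refers to some Cartan subspace, positive roots and phases.
Its numerical part has two pieces.
One is a matrix $U$ and matrices $\tilde e_\alpha$ with disjoint supports, such that $\|U\tilde e_\alpha U^\dagger-e_\alpha\|\le\epsilon$.
The other is, for each highest weight, a matrix within $\epsilon$ of an isometry onto the space of highest weight vectors of that weight.
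Compression to these spaces identifies $\comm$ with a direct sum of full matrix algebras.
This is the block reduction of an $S$-invariant semi-definite program.

Let $\omega>2$ be any exponent for which matrices can be multiplied stably in $O(n^\omega)$ operations~\cite{dhk}.
A Hermitian $A$ can be diagonalized in $n^\omega\,\mathrm{polylog}(n/\delta p)$ bit operations~\cite{bgks,shah}.
That is, with probability $1-p$ one obtains a real diagonal $D$, and $U$ within $\delta$ of a unitary, with $\|A-UDU^\dagger\|\le\delta\|A\|$.
In proofs we replace $U$ by that unitary.

A unitary $g$ can be diagonalized through the Hermitian part $A$ of $e^{i\varphi}g$, with $\varphi$ random~\cite{hekressner}.
With probability $1-p$, all eigenvalues $z,z'$ of $g$ satisfy $|\mathrm{Re}\,e^{i\varphi}(z-z')|\ge p|z-z'|/n^2$.
An approximate eigenvector of $A$ is then one of $g$, with a residual at most $2n^2/p$ times larger.

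\section{Reading off the roots}\label{sec:roots}

Consider Hermitian matrices $X=X_s+X_c$ and $Y=Y_s+Y_c$, with $X_s,Y_s\in\fs$ and commuting $X_c,Y_c\in\comm$.
Let $\ft$ be a Cartan subspace containing $X_s$, and write
\[
Y_s=H_s+\sum_\alpha y_\alpha e_\alpha,\qquad H_s\in\ft .
\]
For $\tau\le1/2$, we call $(X,Y)$ \emph{$\tau$-separated} if $\|X\|,\|Y\|\le1/\tau$ and
\begin{enumerate}
\item[(S1)] $|\alpha(X_s)|\ge\tau$ for all roots $\alpha$;
\item[(S2)] $|y_\alpha|\ge\tau$ for all roots $\alpha$;
\item[(S3)] $|(\alpha-\beta)(H_s)|\ge\tau$ for all roots $\alpha\ne\beta$;
\item[(S4)] $|(\lambda-\mu)(H_s)+a-b|\ge\tau$ for all weights $\lambda\ne\mu$ of $\cc^n$ and all eigenvalues $a,b$ of $Y_c$.
\end{enumerate}

\begin{alg}[Root extraction]\label{alg:roots}
Input: Hermitian $\tilde X,\tilde Y$, and $\tau$.
\begin{enumerate}
\item Diagonalize $\tilde X$, with eigenvalues $x_i$. In this basis, let $\tilde H$ consist of the entries of $\tilde Y$ with $|x_i-x_j|\le\tau/2$. Put $\tilde N=\tilde Y-\tilde H$.
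\item Diagonalize $\tilde H=U\diag(b)U^\dagger$ and pass to this basis. Call $b_i-b_j$ the \emph{frequency} of position $(i,j)$. Mark the positions with $|\tilde N_{ij}|\ge\tau/2n$. Choose a maximal set $F$ of marked positions whose frequencies are more than $\tau/2$ apart.
\item For $f\in F$, let $N_f$ consist of the entries of $\tilde N$ with frequency within $\tau/4$ of that of $f$. Let $Q_f$ be the diagonal part of $[N_f,N_f^\dagger]$, and $\nu_f=\sqrt2\|N_f\|/\|Q_f\|$. Put $\tilde e_f=\nu_fN_f$, and round $\nu_f^2Q_f$ to an integer matrix $\tilde h_f$.
\item For $f=(i,j)$ and diagonal $D$, write $f(D)=D_{ii}-D_{jj}$. Call $f$ positive if its frequency is positive, and simple if $f(\sum_{f'>0}\tilde h_{f'})=2$. The Cartan matrix is $(f(\tilde h_{f'}))$ and the weight of index $i$ is $((\tilde h_f)_{ii})$, with $f,f'$ simple.
\item Put $E=\sum_{f>0}\tilde e_f$. For each weight, diagonalize the block of $E^\dagger E$ on the indices of that weight. The eigenvectors with eigenvalue below $1/12$ are the highest weight vectors.
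\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:roots}
Let $(\tilde X,\tilde Y)$ be within $\delta\le(\epsilon\tau/n)^C$ of a $\tau$-separated pair, and let all steps be performed to accuracy $\delta$.
Then Alg.~\ref{alg:roots} produces an $\epsilon$-description of $\fs$.
\end{theorem}

We prove this first for $\delta=0$.

\subsection{The ideal case}

The matrix $H=H_s+Y_c$ commutes with $X$, while $[X,e_\alpha]=\alpha(X_s)e_\alpha$.
By (S1), line 1 returns $H$ and $N=\sum_\alpha y_\alpha e_\alpha$.
By (S4), the $i$-th column of $U$ is a weight vector, say of weight $\lambda_i$.
So every $h_\alpha$ is diagonal in the new basis.

Since $[H,e_\alpha]=\alpha(H_s)e_\alpha$, the matrix $e_\alpha$ is supported on positions of frequency $\alpha(H_s)$.
By (S3), these frequencies are at least $\tau$ apart.
By (S2) and~\eqref{eq:norms}, each carries an entry of $N$ of modulus at least $\tau/n$.
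Thus $F$ is in bijection with the roots, $N_f=y_\alpha e_\alpha$, and $Q_f=|y_\alpha|^2h_\alpha$.
By~\eqref{eq:norms}, $\nu_f=1/|y_\alpha|$, so line 3 returns $e_\alpha$, up to a phase, and $h_\alpha$.

A non-zero entry $(i,j)$ of $e_\alpha$ has $\lambda_i-\lambda_j=\alpha$.
Hence $f(\cdot)=\alpha(\cdot)$ on $\ft$.
Line 4 takes the positive roots defined by $H_s$ and selects those of height one, so it is correct.

The block of $E^\dagger E$ on a weight space is the restriction of $B=\sum_{\alpha>0}e_\alpha^\dagger e_\alpha$.
The kernel of $B$ is spanned by the highest weight vectors.
Normalize the invariant form so that $(\alpha,\alpha)\in\{2,4,6\}$.
By the Casimir formula, $\sum_{\alpha>0}(\alpha,\alpha)e_\alpha^\dagger e_\alpha$ acts on weight $\mu$ in the module of highest weight $\lambda$ as $(\lambda-\mu,\lambda+\mu+\sum_{\alpha>0}\alpha)$.
This is an integer.
So the non-zero eigenvalues of $B$ are at least $1/6$, and line 5 is correct.

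\subsection{The noisy case}

Write $\approx$ for equality up to $(n/\tau)^{O(1)}\delta$.
We apply~\eqref{eq:window} three times.

For the commutator with the diagonalized $\tilde X$, and the vectors $H$ and $e_\alpha$, it gives $\tilde H\approx H$ and $\tilde N\approx N$.

For the commutator with $\diag(b)$, it shows that $e_\alpha$ is supported, up to $\approx$, on frequencies within $\tau/16$ of $\alpha(H_s)$.
Every marked frequency therefore lies in one of these intervals, and every interval contains one.
So $F$ has exactly one position for each interval, the windows in line 3 are disjoint, and $N_f\approx y_\alpha e_\alpha$.

For $H$ and the columns of $U$, together with (S4), it shows that the $i$-th column is $\approx$ a vector of a single weight $\lambda_i$.
Hence $U^\dagger h_\alpha U\approx\diag(\lambda_i(h_\alpha))$, and the projectors onto weight spaces are $\approx$ the corresponding coordinate projectors.
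A marked position belonging to $\alpha$ still has $\lambda_i-\lambda_j=\alpha$, since otherwise its entry would be $\approx0$.

Line 3 divides only by numbers larger than $\tau^2$.
So $\tilde e_f\approx e_\alpha$ up to a phase, the rounding is exact, and line 4 is exact.
The blocks in line 5 are $\approx$ those of $B$, and the gap of $1/6$ makes their kernels stable. \qed

\medskip
For later use, we record the form of conditions (S2)--(S4).
They follow from at most $3n^4$ inequalities
\begin{equation}\label{eq:conditions}
|\langle B,Y_s\rangle-a|\ge\tau,\qquad B=B^\dagger\in\fs,\quad\|B\|\ge n^{-3/2},
\end{equation}
where $B$ depends only on $\ft$, and $a$ is zero or a difference of eigenvalues of $Y_c$.
For (S2), take $B=(e_\alpha+e_\alpha^\dagger)/2\|e_\alpha\|^2$.
In the other cases, $B\in\ft$ represents a non-zero integral weight, so $|\langle B,h_\alpha\rangle|\ge1$ for some $\alpha$.

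\section{Recognition from two samples}\label{sec:samples}

The next algorithm turns multiplicative coincidences in the spectrum of $g$ into linear equations.
The constant $c_0$ is that of Prop.~\ref{prop:torsion} below.

\begin{alg}[A separated pair from samples]\label{alg:samples}
Input: $\tilde g,\tilde g'$, and $p,\eta$. Put $\theta=p\,n^{-7-2c_0}$.
\begin{enumerate}
\item Find a unitary $U$ and numbers $|t_i|=1$ with $\|g-U\diag(t)U^\dagger\|\le\eta$.
\item List the linear form $x_i-x_j$ whenever $t_i/t_j$ is within $\theta$ of a root of unity of order at most $n^{c_0}$.
\item Sort the $n^2$ ratios around the circle. List $x_i-x_j-x_k+x_l$ whenever $t_i/t_j$ and $t_k/t_l$ are neighbors at distance at most $\theta$.
\item Let $x^TLx$ be the sum of the squares of the listed forms. Put $x=(1+L/\eta^2)^{-1}\xi$, with $\xi\in\mathbb R^n$ standard Gaussian.
\item Return $\tilde X=U\diag(x)U^\dagger$ and $\tilde Y=\tilde g'\tilde X\tilde g'^\dagger$.
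\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:samples}
Let the samples be independent as in Result~\ref{res:samples}, and accurate to $\eta(p/n)^C$, where $\eta\le(p/n)^C$.
With probability $1-O(p)$, the output of Alg.~\ref{alg:samples} is within $(n/p)^{O(1)}\eta$ of a $\tau$-separated pair, where $\tau=(p/n)^{O(1)}$.
\end{theorem}

We first show, without using randomness, that $\tilde X$ lies near $\fs$ up to a commuting term.
We then show that random samples put it in general position.

\subsection{Soundness}

Call a unitary group \emph{primitive} if it permutes no orthogonal decomposition into two or more non-zero subspaces.
Such a group is irreducible, and each of its normal subgroups has a single isotypic component.
We prove the following in App.~\ref{app:proofs}.

\begin{proposition}\label{prop:torsion}
There is an absolute constant $c_0\ge1$ with the following property.
If $b$ belongs to a finite primitive subgroup of $U(m)$, then every ratio of two eigenvalues of $b$ has order at most $m^{c_0}$.
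\end{proposition}

The order of $b$ modulo scalars can be superpolynomial, as the standard representation of the symmetric group shows.

\begin{proposition}\label{prop:sound}
Every compact $G\subset U(n)$ permutes an orthogonal decomposition $\cc^n=\bigoplus_jW_j$ whose projectors span an algebra $\fa\subset\comm$ with the following property.
Let $g\in G$ be arbitrary, and let $U,L$ be as in Alg.~\ref{alg:samples}, for any $\theta\in(0,1]$ and $0\le\eta\le\theta/8$.
Then for all $x\in\mathbb R^n$,
\[
\mathrm{dist}\big(U\diag(x)U^\dagger,\ \fs\oplus\fa\big)\le Cn^4\big(\sqrt{x^TLx}+\|x\|\eta/\theta\big).
\]
\end{proposition}

\begin{proof}
Put $X=U\diag(x)U^\dagger$, $\varrho=\sqrt{x^TLx}$ and $\kappa=\varrho+\|x\|\eta/\theta$.
Write $X=X_s+X_c+X'$, with $X_s\in\fs$, $X_c\in\comm$ and $X'\perp\fs\oplus\comm$.

\emph{The term $X'$ is small.}
Take an orthonormal basis of $\fs$ consisting of eigenvectors of $\Ad g$.
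Let $E$ be one of them, with eigenvalue $z$.
By~\eqref{eq:window}, its entries in the basis $U$ with $|t_i/t_j-z|>\theta/4$ have total norm at most $8\eta/\theta$.
The other positions are chained together by forms from line 3, so $x_i-x_j$ varies by at most $n\varrho$ on them.
Hence $[X,E]$ is within $Cn\kappa$ of a multiple of $E$.
Its component orthogonal to $\fs\oplus\comm$ is $[X',E]$.
Summing over the basis and using~\eqref{eq:casimir} gives $\|X'\|\le Cn^4\kappa$.

\emph{The decomposition.}
Choose a $G$-permuted orthogonal decomposition with as many non-zero summands $W_j$ as possible.
Each $W_j$ is preserved by $G^0$.
Its stabilizer $G_j$ acts primitively on it, since otherwise we could refine the decomposition.
So $W_j=V_j\otimes M_j$, with $S$ irreducible on $V_j$ and trivial on $M_j$.
For the same reason, the central torus of $G^0$ acts on $W_j$ by scalars.

Elements of $G_j$ normalize $\End(V_j)\otimes1$, so they act as products $a\otimes b$.
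The resulting map $G_j\to PU(M_j)$ is trivial on $G^0$.
The preimage of its image in $SU(M_j)$ is thus a finite primitive group, and Prop.~\ref{prop:torsion} applies to every $b$.
Let $\mathcal B=\bigoplus_j\End(V_j)\otimes1$.
This algebra is generated by $S$ and $\fa$, so $G$ normalizes it.

\emph{The matrix $X$ is close to $\mathcal B$.}
For each eigenvalue $z$ of $g$, pick $i$ with $|t_i-z|\le\eta$ and put $\phi(z)=x_i$.
Line 2 has two consequences.
First, $|x_j-\phi(z)|\le\varrho$ whenever $|t_j-z|\le\theta/2$.
Applying~\eqref{eq:window} to the eigenvectors of $g$ then gives $\|X-\phi(g)\|\le C\sqrt n\,\kappa$.
Second, $|\phi(z)-\phi(z')|\le\varrho$ whenever $z/z'$ has order at most $n^{c_0}$.

Consider a cycle $W_j,gW_j,\dots,g^{\ell-1}W_j$, with $g^\ell=a\otimes b$ on $W_j$.
For each eigenspace $V'$ of $a$, the space $\bigoplus_{i<\ell}g^i(V'\otimes M_j)$ is $g$-invariant, and its projector lies in $\mathcal B$.
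If $z,z'$ are eigenvalues of $g$ on it, then $(z/z')^\ell$ is a ratio of eigenvalues of $b$.
So $z/z'$ has order at most $\ell(\dim M_j)^{c_0}\le n^{c_0}$.
Thus $\phi(g)$ is within $\varrho$ of a scalar on this space, in spectral norm.
These spaces decompose $\cc^n$ orthogonally, so $\mathrm{dist}(X,\mathcal B)\le C\sqrt n\,\kappa$.

Finally, averaging over $S$ is a contraction that sends $X$ to $X_c$ and $\mathcal B$ to $\fa$.
Hence $\mathrm{dist}(X_c,\fa)\le C\sqrt n\,\kappa$.
\end{proof}

\begin{corollary}\label{cor:universal}
Let $g=\diag(t_1,\dots,t_n)$ and $g'$ be unitary.
Suppose that the ratios $t_i/t_j$, $i\ne j$, are distinct, and that none is a root of unity of order at most $n^{c_0}$.
Suppose also that the first column of $g'$ has no zero entry.
Then the closed group generated by $g$ and $g'$ contains $SU(n)$.
\end{corollary}

\begin{proof}
For $\eta=0$ and small $\theta$ we have $L=0$, so $\fs\oplus\fa$ contains all diagonal matrices.
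The projectors in $\fa$ commute with these, so the $W_j$ are coordinate subspaces.
As $g'$ permutes them, its first column forces $W_1=\cc^n$.
The Lie algebra $\fs\oplus\cc1$ therefore contains the diagonal matrices and the projector onto that column, all of whose entries are non-zero.
Commutators with diagonal matrices separate these entries, so $\fs=\mathfrak{sl}_n$.
\end{proof}

These conditions are open, hold for almost every pair, and can be checked after diagonalizing $g$.
The spectral criterion of Sawicki and Karnas~\cite{sk} also singles out exceptional spectra, but with a bound on the exponents that is exponential in $n$.

\subsection{Completeness}

\begin{proposition}\label{prop:complete}
Let $g$ be Haar-random, with $\theta$ as in Alg.~\ref{alg:samples} and $\eta\le\theta/8$.
With probability $1-O(p)$, there is a Cartan subspace with positive roots such that $R=\sum_{\alpha>0}h_\alpha$ satisfies
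\[
\|U\diag(r)U^\dagger-R\|\le Cn^2\eta/\theta
\]
for some $r\in\mathbb Z^n$ with $Lr=0$ and $|r_i|<n$.
\end{proposition}

\begin{proof}
Condition on the coset $Sg$.
It contains an element $g_0$ that acts on $S$ as a diagram automorphism, preserving a maximal torus $T$ and a set of positive roots.
Let $T_0$ be the identity component of the centralizer of $g_0$ in $T$, and let $\mathfrak n$ be the span of the positive root vectors.
Weyl's integration formula for disconnected groups~\cite{wendt} says that $g$ is distributed as $s\,tg_0\,s^{-1}$.
Here $s\in S$ is Haar-random, and $t\in T_0$ has density proportional to
\[
\big|\det\big(1-\Ad(tg_0)|_{\mathfrak n}\big)\big|^2 .
\]
The sum $R_0$ of the positive coroots commutes with $g_0$, so $e^{i\varphi R_0}\in T_0$.
Put $R=sR_0s^{-1}$, which commutes with $g$.

Restrict $t$ to a circle $t'e^{i\varphi R_0}$.
The conditional density of $\varphi$ is $|q(e^{i\varphi})|^2$, for a polynomial $q$ of degree $\sum_{\alpha>0}\alpha(R_0)<n^3$.
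By Cauchy--Schwarz, it is at most $n^3$ times the uniform density.
Along the circle, a joint eigenvalue $(z,m)$ of $(g,R)$ moves as $(ze^{im\varphi},m)$.
A union bound shows that, except with probability $Cn^3\theta(n^{2+2c_0}+n^4)=O(p)$, all joint eigenvalues satisfy
\begin{align*}
|z_1/z_2-\zeta|\le3\theta&\ \Longrightarrow\ m_1=m_2,\\
|z_1/z_2-z_3/z_4|\le3\theta&\ \Longrightarrow\ m_1-m_2=m_3-m_4,
\end{align*}
for all roots of unity $\zeta$ of order at most $n^{c_0}$.

Taking $\zeta=1$, all joint eigenvalues with $|z-t_i|\le\theta$ share one value of $m$, which we call $r_i$.
One of them has $|z-t_i|\le\eta$.
So every listed form vanishes at $r$.
By~\eqref{eq:window}, the $i$-th column $u_i$ of $U$ satisfies $\|Ru_i-r_iu_i\|\le2n\eta/\theta$.
\end{proof}

For the second sample we need a small-ball estimate that is uniform over all groups.
It is proved in App.~\ref{app:proofs}.

\begin{proposition}\label{prop:ball}
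Let $B\ne0$ and $Z$ be Hermitian elements of $\fs$.
Suppose $|\alpha(Z)|\ge\tau_0$ for all roots of a Cartan subspace containing $Z$.
For Haar-random $s\in S$ and any $a\in\mathbb R$,
\[
\Pr\big[\,|\langle B,sZs^{-1}\rangle-a|\le\tau\,\big]\le Cn^5\big(\tau/\tau_0\|B\|\big)^{1/12}.
\]
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:samples}]
Write $\approx$ for equality up to $(n/p)^{O(1)}\eta$.
Assume the event of Prop.~\ref{prop:complete}, with Cartan subspace $\ft$.
With probability $1-p$ we have $\|x\|\le\|\xi\|\le n/p$.
Since $x^TLx\le\eta^2\|\xi\|^2$, Prop.~\ref{prop:sound} shows that $\tilde X$ is $\approx$ an element of $\fs\oplus\fa$.
Also $[R,\tilde X]\approx0$, while $|\alpha(R)|\ge2$ for all roots.
So $\tilde X\approx X=X_s+X_c$, where $X_s$ and $X_c$ are its orthogonal projections onto $\ft$ and $\fa$.

Each $\alpha(X_s)$ is a linear function of $\xi$.
At $\xi=r$ we have $x=r$, so its value there is $\approx\alpha(R)$.
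It is therefore Gaussian with standard deviation at least $1/\|r\|\ge n^{-3/2}$.
With probability $1-p$, (S1) holds with margin $\tau_0=p\,n^{-4}$.

Now condition on $X$ and on the coset of $g'$.
Then $g'=sg_1$, with $g_1$ fixed and $s\in S$ Haar-random.
The matrix $Y=g'Xg'^{-1}\approx\tilde Y$ has $Y_c=g_1X_cg_1^{-1}\in\fa$, which is fixed and commutes with $X_c$.
Its other component is $Y_s=sZs^{-1}$, where $Z=g_1X_sg_1^{-1}$ also has margin $\tau_0$.
By Prop.~\ref{prop:ball}, all inequalities~\eqref{eq:conditions} hold with probability $1-p$ for some $\tau=(p/n)^{O(1)}$.
\end{proof}

\subsection{Optimality}

One sample is not enough, even if it is exact.
Compare $SU(2)$ with a uniformly random conjugate of its maximal torus.
Both give conjugation-invariant samples, with eigenangle densities $\frac2\pi\sin^2\varphi$ and $\frac1\pi$ on $[0,\pi]$.
Their total variation distance is $1/\pi$.
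So any algorithm errs on one of these groups with probability at least $(1-1/\pi)/2>1/3$.

The restriction to the semisimple part is necessary as well.
At any fixed precision, samples from $U(1)$ can be rounded to samples from a large finite cyclic group.
Adding trivial summands gives both examples in every dimension $n\ge2$.

\section{Recognition from Lie algebra generators}\label{sec:generators}

We now work under the assumptions of Result~\ref{res:generators}.
A Gaussian element of $\fs$ would be in general position, but we have no basis with which to sample one.
Instead we build elements that resemble it in their first four moments, and add several of them at widely different scales.

The first ingredient is a rapidly mixing set of group elements.
Its construction is related to product replacement~\cite{celler} and to the alternation of squaring and sparsification in Laplacian solvers~\cite{ps}.
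The proof is in App.~\ref{app:proofs}.

\begin{proposition}\label{prop:mix}
Let $\sigma$ be a unitary representation of dimension at most $N$.
Suppose that its average over the $2k$ elements $g_1^{\pm1},\dots,g_k^{\pm1}$ has spectrum in $[0,1-\gamma_0]$.
With $k\,\mathrm{polylog}(Nk/\gamma_0p)$ group operations, and without evaluating $\sigma$, one can draw a symmetric multiset $\Sigma$ such that, with probability $1-p$, the average of $\sigma$ over $\Sigma$ has spectral norm at most $1/2$.
\end{proposition}

We apply this with $g_j=e^{iA_j/8}$, acting on the orthogonal complement of the $S$-invariants in $\bigoplus_{t=1}^4\fs^{\otimes t}$.
The initial average is $\frac1k\sum_j\cos(D_j/8)$, and $\|D_j\|_\infty\le8$.
So we can take $\gamma_0=\gamma/200k$ and $N=4n^8$.

\begin{alg}[A separated pair from generators]\label{alg:generators}
Input: $A_1,\dots,A_k$, and $\gamma,p,\delta$. Put $K=100n^3k/\gamma$. All random choices are independent.
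\begin{enumerate}
\item Draw $\Sigma$. A \emph{word} will mean a product of $\lceil C\log K\rceil$ uniform elements of $\Sigma$.
\item Define a random matrix $Z$ as follows. With probability $1/2$, it is zero. Otherwise, choose $T$ uniformly from $\{1,\dots,1+\lceil4\log_2n\rceil\}$ and start from $Z_0=\sum_j\pm A_j$. With fresh signs and words, put
\[
Z_{t+1}=(\pm wZ_tw^\dagger\pm w'Z_tw'^\dagger)/\sqrt2,\qquad Z=Z_T .
\]
\item Put $X=\sum_{0\le t<T_1}K^{-7t-4}Z^{(t)}$, with $T_1=\lceil C\log n\log(n/p)\rceil$ copies of $Z$.
\item With standard Gaussians $\xi$, put $Y_0=\sum_j\xi_jA_j$ and $Y_{t+1}=|\Sigma|^{-1/2}\sum_{g\in\Sigma}\xi_{t,g}\,gY_tg^\dagger$. Let $Y=Y_{T_2}$, where $T_2=\lceil C\log K\rceil$.
\item Let $P$ be the average of conjugation over $\Sigma$. Return $X-P^mX$ and $Y-P^mY$, where $2^{-m}(\|X\|+\|Y\|)\le\delta$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:generators}
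With probability $1-O(p)$, the output of Alg.~\ref{alg:generators} is within $\delta$ of a $\tau$-separated pair, where $\log(1/\tau)=O(\log^3(K/p))$.
\end{theorem}

From now on, assume that $\Sigma$ satisfies the conclusion of Prop.~\ref{prop:mix}.
All operations respect the splitting of the Lie algebra into its center and its simple ideals.
Line 5 removes the central components and changes the others by at most $\delta$.
We may thus analyse the components in $\fs$.

In the next two propositions, we fix a simple ideal $\fs'$ of dimension $d$ and replace all matrices by their components in $\fs'$.
For these components, the definition of $\gamma$ gives
\begin{equation}\label{eq:v}
v:=\sum_j\|A_j\|^2\ge\gamma/4 .
\end{equation}
Also $\|\ad Z\|_\infty\le2^{1+T/2}k\sqrt n\le K$.
A \emph{Levi subalgebra} $\fl\subset\fs'$ is spanned by a Cartan subspace and the root vectors for the set $\Phi_\fl$ of roots generated by some of the simple roots.

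\begin{proposition}\label{prop:flat}
For every fixed Levi subalgebra $\fl$, the compression of $\ad Z$ to $\fl$ has, in expectation, at least $c|\Phi_\fl|/\log n$ eigenvalues of modulus at least $1/K$.
\end{proposition}

\begin{proof}
The compression is a direct sum of zero and one block $\phi(Z)$ for each simple ideal $\fl'$ of $\fl$.
Here $\phi(Z)$ is the adjoint action on $\fl'$ of the projection of $Z$ onto $\fl'$.
The blocks have total dimension at least $|\Phi_\fl|$.
For a Hermitian orthonormal basis $(E_a)$ of $\fs'$, we have $\sum_a\phi(E_a)^2=\kappa1$.
Applying~\eqref{eq:casimir} to $\fl'$ gives $\kappa\ge n^{-3}$.

With probability at least $c/\log n$, line 2 returns $Z_T$ with $T=1+\lceil2\log_2d\rceil$.
Condition on this choice, and suppose first that the words are Haar-random in $S$.
By Schur's lemma, $wZ_tw^\dagger$ has conditional covariance $\|Z_t\|^2/d$ times the identity.
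So $\ee\|Z_t\|^2=v$, and $m_t=\ee\|Z_t\|^4$ satisfies $m_0\le3v^2$ and $m_{t+1}=(1+1/d)m_t$.
Hence $m_T\le Cv^2$.

Let $\overline{\tr}$ be the normalized trace, and $f_t=\ee\,\overline{\tr}\,\phi(Z_t)^4$.
For $t\ge1$, the law of $Z_t$ is $S$-invariant.
Expanding the fourth power, and using $\tr ABAB\le\tr A^2B^2$ for Hermitian $A,B$, gives
\[
\ee\,\overline{\tr}\,\phi(Z_t)^2=\kappa v/d,\qquad f_{t+1}\le\tfrac12f_t+\tfrac32\kappa^2m_t/d^2 .
\]
By Cauchy--Schwarz, $\|\phi(Z)\|_\infty^2\le\kappa\|Z\|^2$, so $f_1\le\kappa^2m_1$.
Therefore $f_T\le4\kappa^2m_T/d^2\le C(\kappa v/d)^2$.

Both moments are expectations of polynomials of degree at most four in each of the $2T$ matrices $\Ad w$.
Replace the Haar elements by words, one at a time.
By the choice of $\Sigma$, words of length $\ell$ change the moments by at most $K^{O(1)}2^{-\ell}$.
For the length chosen in line 1, the second moment stays above $\kappa v/2d$ and the fourth below $C(\kappa v/d)^2$.
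By the Paley--Zygmund inequality, with probability at least $c$ a uniformly chosen eigenvalue of $\phi(Z_T)$ has square at least $\kappa v/4d\ge K^{-2}$.
\end{proof}

For Hermitian $X\in\fs'$, let $N(X,r)$ count the roots with $|\alpha(X)|\le r$, for a Cartan subspace containing $X$.
This is the number of eigenvalues of $\ad X$ in $[-r,r]$, minus the rank of $\fs'$.

\begin{proposition}\label{prop:split}
For every fixed Hermitian $X\in\fs'$ and $r>0$,
\[
\ee\,N(X+rK^{-4}Z,\ rK^{-7})\le(1-c/\log n)\,N(X,r).
\]
\end{proposition}

\begin{proof}
Put $\beta=rK^{-4}$, $r'=rK^{-7}$ and $N=N(X,r)$.
Choose simple roots that are non-negative on $X$, and let $\fl$ be defined by those with value at most $r'$.
Then $N(X,r')\le|\Phi_\fl|$, and $\ad X$ has spectral norm at most $nr'$ on $\fl$.

Let $W\supset\fl$ be the spectral subspace of $\ad X$ for $[-r,r]$.
Let $J\subset\fl$ be spanned by the eigenvectors of the compressed $\ad Z$ with eigenvalues of modulus at least $1/K$.
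We claim that
\begin{equation}\label{eq:drop}
N(X+\beta Z,r')\le N-\dim J .
\end{equation}
Otherwise, counting dimensions gives a unit vector $u=u_1+u_2\in J\oplus W^\perp$ with $\|[X+\beta Z,u]\|\le r'$.
Projecting onto $W^\perp$ gives $r\|u_2\|\le r'+\beta K$, so $\|u_2\|\le2K^{-3}$.
Projecting onto $\fl$ then gives
\[
r'\ge\beta\|u_1\|/K-nr'-\beta K\|u_2\|\ge\beta\big(\tfrac12K^{-1}-nK^{-3}-2K^{-2}\big).
\]
The right side exceeds $\beta K^{-3}=r'$, which proves the claim.

In particular, the count never increases.
If $|\Phi_\fl|\le N/2$, it is halved whenever $Z=0$.
If $|\Phi_\fl|>N/2$, combine~\eqref{eq:drop} with Prop.~\ref{prop:flat}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:generators}]
Apply Prop.~\ref{prop:split} to the partial sums in line 3, starting from $X=0$ and $r=1$.
Summed over all simple ideals, the expected number of roots with $|\alpha(X_s)|\le K^{-7T_1}$ is at most $n^2(1-c/\log n)^{T_1}\le p$.
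This gives (S1).

Now fix $X$.
As the central components are removed, we have $a=0$ in~\eqref{eq:conditions}.
Each $\langle B,Y\rangle$ is a polynomial of degree $D=T_2+1$ in Gaussians.
The tensor $\ee\,Y\otimes Y$ arises from $\sum_jA_j\otimes A_j$ by averaging $T_2$ times over $\Sigma$.
So $\ee\langle B,Y\rangle^2$ is within $2^{-T_2}kn\|B\|^2$ of its value under Haar averaging.
By Schur's lemma and~\eqref{eq:v}, that value is at least $\gamma\|B\|^2/4n^2$.
Hence $\ee\langle B,Y\rangle^2\ge K^{-2}$.

The Carbery--Wright inequality~\cite{cw} states that a Gaussian polynomial $f$ of degree $D$ satisfies $\Pr[\,|f|\le u(\ee f^2)^{1/2}]\le CDu^{1/D}$.
So all inequalities~\eqref{eq:conditions} hold with probability $1-p$, with margin $K^{-1}(p/CDn^4)^D$.
The norm bound on $X$ is immediate, and that on $Y$ follows from Markov's inequality.
\end{proof}

\section{Time Complexity}\label{sec:time}

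Alg.~\ref{alg:roots} uses a constant number of matrix products, two full diagonalizations, and diagonalizations of blocks of total size $n$.
Lines 2--4 otherwise take $\tilde O(n^2)$ operations.
Indeed, the $N_f$ are found by sorting and have disjoint supports, and $Q_f$ is computed from the row and column norms of $N_f$.

Alg.~\ref{alg:samples} diagonalizes $g$, sorts $n^2$ ratios, and tests each for a nearby root of unity by a continued fraction expansion.
The proofs leave slack in both tolerance tests, so borderline cases may be decided either way.
The matrix $L$ is assembled from at most $2n^2$ forms with at most four terms each.
One more diagonalization gives $x$.
All quantities are polynomially bounded in $n/\eta p$.
Choose $\eta=(\epsilon p/n)^C$, and divide $p$ by a constant to account for all failure events.
Thms.~\ref{thm:roots} and~\ref{thm:samples} then prove Result~\ref{res:samples}.

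Alg.~\ref{alg:generators} uses $k$ matrix exponentials and $\tilde O(k)$ matrix products.
We run it with $\delta=(\epsilon\tau/n)^C$.
The elements of $\Sigma$ arise from $O(\log(k/\gamma))$ rounds of products of polylogarithmic length, and lines 2--5 have polylogarithmic depth.
So input and rounding errors grow by at most a factor $\exp(\mathrm{polylog}(nk/\gamma\epsilon p))$, and polylogarithmically many bits suffice.
Thms.~\ref{thm:roots} and~\ref{thm:generators} then prove Result~\ref{res:generators}.

\appendix

\section{Proofs}\label{app:proofs}

Notation is local to each proof.

\begin{proof}[Proof of Prop.~\ref{prop:torsion}]
Let $o(b)$ be the largest order of an eigenvalue of $\Ad b$.
Then $o(b\otimes b')\le o(b)o(b')$ and $o(b)\le\ell\,o(b^\ell)$.
We induct on $m$, using the usual tensor reduction for primitive groups (see e.g.~\cite{collins}).
The case $m=1$ is trivial.

Let $\Gamma$ be the group, $Z$ its subgroup of scalars, and $N/Z$ a minimal normal subgroup of $\Gamma/Z$.
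Then $\cc^m=V\otimes M$, where $N$ acts irreducibly on $V$ and trivially on $M$, and $u=\dim V\ge2$.
Each element of $\Gamma$ is a product $b\otimes b'$.
Up to phases, the factors $b'$ form a finite primitive group on $M$.
By induction, it suffices to prove $o(b)\le u^{c_0}$ for a unitary $b$ on $V$ that normalizes $N$.

Suppose that $N/Z$ is abelian.
A non-scalar element of $N$ is conjugate to a non-trivial multiple of itself, so it is traceless.
Coset representatives of $N/Z$ thus form an orthogonal basis of $\End(V)$, and $|N/Z|=u^2$.
Conjugation preserves determinants, so the orbits of $\Ad b$ on $N$ have size at most $u^3$.
As $N$ spans $\End(V)$, we get $o(b)\le u^3$.

Otherwise, $N$ is generated by $Z$ and commuting quasisimple groups $L_i$, and $V=\bigotimes_iV_i$ accordingly.
The element $b$ permutes the $L_i$, so it is a tensor product over the cycles of this permutation.
For a cycle of length $\ell$, the $\ell$-th power of the corresponding factor is a tensor product of operators that normalize the individual $L_i$.
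Moreover, $\ell$ is at most the dimension of that factor.
At the cost of increasing the exponent by one, we may therefore assume that $b$ normalizes an irreducible quasisimple group $L$ on $V$.

Let $T$ be the simple quotient of $L$.
By Schur's lemma, the normalizer of $L$ in $PU(V)$ embeds in $\mathrm{Aut}(L)\le\mathrm{Aut}(T)$.
Since $u\ge2$, any finite set of groups $T$ can be absorbed in the exponent.
By the classification of finite simple groups, two cases remain.

Let $T$ be of Lie type, with rank $r$ and field size $q$.
The Landazuri--Seitz bounds~\cite{landazuri} give $u\ge q^{cr}$.
Also, $|\mathrm{Out}(T)|=O(r\log q)$, and $T\le PGL_d(q^e)$ with $d=O(r)$ and $e\le3$~\cite[Ch.~5]{kl}.
Elements of $GL_d(q^e)$ have order less than $q^{ed}$.
So every automorphism of $T$ has order $q^{O(r)}=u^{O(1)}$.

Let $T=A_d$ with $d$ large.
Then $A_d$ acts non-trivially on $\End(V)$, so $d\le u^2+1$, and $\Ad b^2$ is the action of one of its elements.
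Each irreducible constituent lies in a Specht module $S^\lambda$ of dimension at most $2u^2$.
Let $(a_i\,|\,b_i)$ be the Frobenius coordinates of $\lambda$.
Build $\lambda$ by adding alternately a row of length $a_i+1$ and a column of length $b_i$.
By Pieri's rules, $S^\lambda$ lies in a signed permutation representation of degree $d!/\prod_i(a_i+1)!\,b_i!$.
Larsen and Shalev~\cite[Thm.~2.2]{ls} prove, uniformly in $\lambda$ as $d\to\infty$, that
\[
\frac{(d-1)!}{\prod_ia_i!\,b_i!}\le(\dim S^\lambda)^{1+o(1)} .
\]
The degree is thus $u^{O(1)}$.
Eigenvalues of a signed permutation matrix have order at most twice its size, so $o(b)=u^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:ball}]
Put $f(s)=\langle B,sZs^{-1}\rangle-a$, and let $\ft$ contain $Z$.
Let $\mathcal K$ consist of $h_\alpha$, $e_\alpha+e_\alpha^\dagger$ and $i(e_\alpha-e_\alpha^\dagger)$ for $\alpha>0$.
Each $K\in\mathcal K$ is conjugate to a coroot, so $\ad K$ has integer eigenvalues in $[-3,3]$ on $\fs$.
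Moreover,
\[
\sum_{K\in\mathcal K}|\langle K,W\rangle|^2\ge\|W\|^2/2n^3\qquad(W\in\fs).
\]
For the root components, this follows from~\eqref{eq:norms}.
For the Cartan component, it follows from $\langle h_\alpha,W\rangle=\|e_\alpha\|^2\alpha(W)$ and~\eqref{eq:casimir}.

For $K,K'\in\mathcal K$, the function $F(\varphi,\psi)=f(e^{i\varphi K}se^{i\psi K'})$ is a trigonometric polynomial of degree at most three in each variable.
Its mixed derivative at zero has modulus $|\langle K,\ad B\,\Ad s\,\ad Z\,K'\rangle|$.
With $B'=s^{-1}Bs$, the squares of these numbers sum to at least $\|\ad B'\ad Z\|^2/4n^6$, where all operators act on $\fs$.

The operator $\ad B'$ is self-adjoint, and its block from $\ft$ to $\ft$ vanishes.
So at least half of its squared norm comes from its restriction to $\ft^\perp$.
There $\ad Z$ is bounded below by $\tau_0$.
By~\eqref{eq:casimir}, $\|\ad B'\ad Z\|^2\ge\tau_0^2\|B\|^2/2n^3$.
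Hence, for every $s$, some pair $K,K'$ has mixed derivative of modulus at least $\beta=\tau_0\|B\|/5n^7$.

Fix a pair, and consider the set of $s$ where this bound holds and $|f(s)|\le\tau$.
The maps $s\mapsto e^{i\varphi K}se^{i\psi K'}$ form a measure-preserving action of a two-dimensional torus.
On an orbit that meets the set, Bernstein's inequality gives $\max|F|\ge\beta/9$.
Remez's inequality says that a trigonometric polynomial of degree three has modulus at most $u$ times its maximum on a set of measure $O(u^{1/6})$.
Applied in each variable with $u=\sqrt{9\tau/\beta}$, it shows that $|F|\le\tau$ on a fraction $O((\tau/\beta)^{1/12})$ of the orbit.
Now sum over the $O(n^4)$ pairs.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:mix}]
We use the matrix Freedman inequality~\cite{tropp}.
It concerns a martingale of $N\times N$ matrices that starts at zero, with increments bounded by $\beta$ and both predictable quadratic variations bounded by $v$, in spectral norm.
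Except with probability $2Ne^{-\Lambda}$, its final value has spectral norm at most $C(\sqrt{v\Lambda}+\beta\Lambda)$.

\emph{Construction.}
Put $T=\lceil\log_2(2/\gamma_0)\rceil$, $\varepsilon=1/10T$ and $r_*=4k+8T$.
With sufficiently large constants, take $\Lambda=C\log(2Nk/\gamma_0p)$, $\lambda_*=Cr_*\Lambda$, an even $\ell\approx C\Lambda^2$, and $m\approx C\lambda_*\Lambda/\varepsilon^2$.
In each of $T$ rounds, draw $m$ independent products of $\ell$ uniform elements of the current multiset.
These products and their inverses form the next multiset.
The total cost is $O(Tm\ell)$.

\emph{Invariants.}
For $s$ uniform in the current multiset, put
\[
b(s)=\sigma(s)-1,\qquad P=\ee\,\sigma(s),\qquad\Delta=1-P=\tfrac12\ee\,b^\dagger b,\qquad M=\Delta^{-1}.
\]
We maintain $P\succeq-1/2$, $\Delta\succeq\min\{\gamma_0,1/2\}$, and
\[
r:=\|\ee\,bMb^\dagger\|_\infty\le r_*,\qquad\max_s\|b(s)M^{1/2}\|_\infty^2\le\lambda_* .
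\]
Initially both quantities are at most $2k$.
With $\mathcal T(A)=\ee\,\sigma(s)A\sigma(s)^\dagger$, expanding the product gives
\begin{equation}\label{eq:drift}
\ee\,bMb^\dagger=\mathcal T(M)-M+2 .
\end{equation}

\emph{Taking products.}
Let $w=s_1\cdots s_\ell$ and $M'=(1-P^\ell)^{-1}$.
Comparing the two scalar functions on $[-1/2,1)$ gives $M/\ell\preceq M'\preceq M/\ell+2$.
By~\eqref{eq:drift}, $\mathcal T^\ell(M)\preceq M+\ell r$, so $\mathcal T^\ell(M')\preceq M'+r+2$.
Applying~\eqref{eq:drift} to the law of $w$ gives
\[
\ee\,b(w)M'b(w)^\dagger\preceq r+4 .
\]
Next, with $w_j=s_1\cdots s_j$,
\[
b(w)M^{1/2}=\sum_j\sigma(w_{j-1})\big(b(s_j)+\Delta\big)M^{1/2}-\sum_j\sigma(w_{j-1})\Delta^{1/2}.
\]
The first sum is a martingale with increments at most $2\sqrt{\lambda_*}$ and quadratic variations at most $2\ell$ and $r\ell$.
On the spectral subspace where $\Delta\le1/\ell$, the second sum has norm at most $\sqrt\ell$, and $M'\preceq3M/\ell$.
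On the complementary subspace, $M'\preceq3$.
So, except with probability $2Ne^{-\Lambda}$,
\[
\|b(w)M'^{1/2}\|_\infty^2\le C(r_*\Lambda+\lambda_*\Lambda^2/\ell)\le\lambda_*/2 .
\]
The same holds for $w^{-1}$, which has the same law.

\emph{Sampling.}
Consider the empirical means of $M'^{1/2}b^\dagger bM'^{1/2}$ and $bM'b^\dagger$ over the new multiset.
Replace by zero the terms that violate the last bound.
This changes their expectations by $O(Ne^{-\Lambda}/\gamma_0)$, which is much less than $\varepsilon$.
Now apply the concentration inequality to the $m$ independent summands.
Except with probability $O(mNe^{-\Lambda})\le p/T$, no term was replaced, and the new multiset satisfies
\[
(1-\varepsilon)(1-P^\ell)\preceq\Delta_{\mathrm{new}}\preceq(1+\varepsilon)(1-P^\ell),\qquad r_{\mathrm{new}}\le\frac{r+4+\varepsilon r_*}{1-\varepsilon}.
\]
The first bound preserves $P\succeq-1/2$ and the invariant involving $\lambda_*$.
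It also turns a gap $\gamma'$ into one of at least $\min\{2\gamma',1/2\}$.
The second keeps $r\le\frac{10}9(2k+4T+r_*/10)\le r_*$ in all rounds.
After $T$ rounds, the spectrum of $P$ lies in $[-1/2,1/2]$.
\end{proof}

\end{document}
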